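\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}

\title{Power--Efficiency Limit of $N$-State Maxwell Demons\\ with Bounded Rate Prefactors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $N$-state continuous Maxwell demon of Raux and Ritort raised the question of how the number of states and their topology affect information-to-work conversion. We study this question for a Markov jump system in one heat bath, on a fixed network where the geometric mean of the two rates of each transition is at most $\kappa_{xy}$. We optimize over all adaptive protocols of state measurement and feedback, count the time spent extracting work, and charge the demon for the mutual information it acquires. At efficiency $\eta\in(0,1)$ the power is at most $k_BT\Lambda F(\eta)$, where $\Lambda$ is the largest eigenvalue of $\kappa$ and $F$ is an explicit universal function. A given network can approach this limit if and only if it is bipartite, and then a one-bit continuous demon with noisy measurements does so. With error-free measurements, a fraction at least $c/\log^2N$ of the limit is lost on every network, where $c>0$ depends only on $\eta$. If each measurement reveals the whole state, the loss is at least $c/\log N$. For an infinite sequence of efficiencies, suitable networks attain the first order exactly and the second up to a factor $\log\log N$. At every efficiency, the least error-free loss tends to zero as $N\to\infty$.
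\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Maxwell demon, Information-to-Work Conversion, Finite-Time Thermodynamics, Network Topology}

\section{Introduction}

Maxwell's demon was conceived in 1867 as a being that defeats the second law by watching molecules. Szilard reduced it to one particle in a box with two compartments, and Landauer and Bennett later located the compensating cost in the erasure of its memory \cite{Leff}. In its modern form, the second law says that the average work $W$ extracted from one bath cannot exceed $k_BT$ times the acquired information $I$, even when measurements are repeated \cite{HV,SU}. Szilard's engine has efficiency $\eta=W/(k_BTI)=1$, but its expansion is infinitely slow.

Ribezzi-Crivellari and Ritort introduced the continuous Maxwell demon (CMD), which measures a two-state system repeatedly and extracts work when it sees a transition \cite{RR}. Garrahan and Ritort compared mixtures of the CMD and Szilard protocols and asked for optimal regimes \cite{GR}. Raux and Ritort extended the CMD to $N$ states \cite{Raux}. They concluded that no configuration is more efficient than the two-state limit, and found maximum power and maximum efficiency in different regimes. They also observed that a triangle of states outperforms a chain, and proposed looking for a graph-theoretic explanation. These comparisons concern particular protocols with an ideal extraction step. They leave open what the best demon on a network can do, and whether more states help it.

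Finite-time extraction has been optimized for two-state systems with a prescribed measurement error \cite{BBS,SBG} and for linear Langevin systems \cite{Sandberg,Taghvaei,Panizon}. For jump processes there are trade-offs in terms of the activity or mobility of the controlled dynamics \cite{KFS,NS,Liu}. Leighton et al.\ obtain performance--information frontiers from an entropy balance of the kind used below, and find that the best controller of a bit makes deliberate errors \cite{Leighton}. To our knowledge, these works determine neither the limit set by a general network nor the role of $N$.

Here, we bound the geometric mean of the forward and backward rates of each transition by a fixed prefactor $\kappa_{xy}$, and otherwise leave the demon free. Let $\Lambda$ be the largest eigenvalue of $\kappa$. We show that the power $\Phi$ of a demon of efficiency at least $\eta\in(0,1)$ obeys
\begin{equation}
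\Phi\le k_BT\,\Lambda\,F(\eta),\qquad
F(\eta)=\max_{\ell>0}\ \eta\,\ell\ \frac{\sinh\big((1-\eta)\ell/2\big)}{\cosh(\ell/2)} .
\label{eq:main}
\end{equation}
The function $F$ tends to $2/e$ as $\eta\to0$ and behaves as $2.13\,(1-\eta)$ near $\eta=1$. The bound is sharp exactly on bipartite networks, where a CMD with noisy measurements approaches it.

Our main result concerns error-free demons, such as those of \cite{RR,Raux}, for which $I$ is the entropy of the stored sequence. On every network they lose a fraction at least $c/\log^2N$ of the limit (\ref{eq:main}). For an infinite sequence of efficiencies this order is attained, by a demon that follows a particle through a locally tree-like network and records only which branch it takes. A demon that reads the whole state at each measurement loses at least $c/\log N$. At equal $\Lambda$, two states are therefore optimal for noisy demons, whereas error-free demons need $N\to\infty$.

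Section 2 defines the model and derives a balance equation. Section 3 proves the upper bounds on the power. Section 4 constructs the demons that approach them and returns to the cases $N=2$ and $N=3$. Section 5 lists what remains open.

\section{General setting}

We set $k_BT=1$ and use natural logarithms. A \emph{network} on $N\ge2$ states is a symmetric nonnegative matrix $\kappa$ with zero diagonal whose edges, the pairs with $\kappa_{xy}>0$, form a connected graph. The system jumps from $x$ to $y$ at rate
\begin{equation}
k_{xy}=\theta_{xy}\,\kappa_{xy}\,e^{-q_{xy}/2},\qquad
\theta_{xy}=\theta_{yx}\in[0,1],\qquad q_{xy}=-q_{yx}.
\label{eq:rates}
\end{equation}
By local detailed balance, $q_{xy}$ is the heat absorbed in the jump. Lowering $\theta_{xy}$ raises a barrier, and $\theta_{xy}=0$ closes the edge with a wall. The demon controls $q$ and $\theta$, so the only constraint is $\sqrt{k_{xy}k_{yx}}\le\kappa_{xy}$. This includes Metropolis and Glauber rates, and the rates with fixed symmetric part used in \cite{RS}. Our upper bounds allow nonconservative forces. Our constructions use only energy differences, $q_{xy}=E_y-E_x$.

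By the Perron--Frobenius theorem, $\kappa\psi=\Lambda\psi$ for a positive unit vector $\psi$. We put
\begin{equation}
\pi_x=\psi_x^2,\qquad K_{xy}=\frac{\kappa_{xy}\psi_y}{\Lambda\psi_x},\qquad\text{so that}\quad \sum_yK_{xy}=1 .
\end{equation}
The matrix $K$ is the maximal entropy random walk of the network \cite{Burda}. Unless stated otherwise, proofs use the unit of time in which $\Lambda=1$.

\subsection{Thermodynamic Work and Information Content}

A \emph{demon} chooses an initial distribution and measurement times $t_1<t_2<\cdots\to\infty$, which may be arbitrarily close. At time $t_i$ it obtains an outcome $Y_i$ in a finite set, without disturbing the state $X_{t_i}$. The law of $Y_i$ is any function of $X_{t_i}$ and of the record $Y_{<i}$ of earlier outcomes. Between measurements, $q$ and $\theta$ are bounded, piecewise continuous functions of time that may depend on the whole record. We distinguish two subclasses.
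\begin{itemize}
\item The demon is \emph{error-free} if $Y_i$ is determined by $X_{t_i}$ and $Y_{<i}$. The record then selects a partition of the states, and $Y_i$ names the occupied cell.
\item It is \emph{complete} if, in addition, each partition either separates all states or is trivial (the measurement is skipped). The Szilard engine and the $N$-state CMD measure in this way.
\end{itemize}

The work and the information up to time $t$ are
\begin{equation}
W(t)=\E\sum_{\text{jumps }x\to y\text{ before }t}q_{xy},\qquad
I(t)=\sum_{t_i\le t}I(X_{t_i};Y_i\mid Y_{<i}).
\end{equation}
By the first law, the absorbed heat $W(t)$ is the extracted work when the energy levels start and end at zero. For an error-free demon, $I(t)$ is the Shannon entropy of the record, which is the notion of information content in \cite{Raux}. The \emph{power} is $\Phi=\liminf_{t\to\infty}W(t)/t$. We consider demons with $\Phi>0$, and say that the \emph{efficiency is at least} $\eta$ if $\liminf W(t)/I(t)\ge\eta$. The \emph{loss} of such a demon is
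\begin{equation}
\Loss=1-\frac{\Phi}{\Lambda F(\eta)} .
\end{equation}
From now on $\eta\in(0,1)$ is fixed. In Sections 2 and 3, the positive constants $c,C$ depend only on $\eta$ and may change from line to line.

\subsection{Optimal Operation of One Transition}

The function maximized in Equation~(\ref{eq:main}) is strictly log-concave and vanishes at $0$ and $\infty$. Its unique maximizer $\ell_*$ solves
\begin{equation}
\frac2{\ell_*}+(1-\eta)\coth\frac{(1-\eta)\ell_*}{2}=\tanh\frac{\ell_*}2 .
\label{eq:lstar}
\end{equation}
We set
\[
s_*=(1-\eta)\ell_*,\quad z_*=\tanh\frac{\ell_*}2,\quad j_*=\frac{\sinh(s_*/2)}{\cosh(\ell_*/2)},\quad \lambda=1-z_*\tanh\frac{s_*}2 .
\]
Equation~(\ref{eq:lstar}) then reads $(1-\lambda)\ell_*-s_*=2\tanh(s_*/2)$, so $0<\lambda<\eta$. The number $\lambda$ will serve as the price of information. For real $\ell,s$ and $\theta\in[0,1]$, define
\begin{gather}
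\gamma(\ell,s)=\big((1-\lambda)\ell-s\big)\frac{\sinh(s/2)}{\cosh(\ell/2)},\qquad
g=\gamma(\ell_*,s_*)=\Big(1-\frac\lambda\eta\Big)F(\eta),\\
z=\tanh\frac\ell2,\qquad j=\theta\,\frac{\sinh(s/2)}{\cosh(\ell/2)},\qquad d=g-\theta\gamma(\ell,s).
\label{eq:zjd}
\end{gather}

\begin{lemma}\label{lem:edge}
One has $d\ge0$, and there is $d_0\in(0,g)$, depending only on $\eta$, such that:
\begin{itemize}
\item[(a)] if $d\le d_0$, then $|\ell|\le\ell_*+1$ and, for one choice of sign, $(z\mp z_*)^2+(j\mp j_*)^2\le Cd$;
\item[(b)] in all cases, $|j|\,(1+|\ell|+\log^+|j|)\le C(1+d)$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $\gamma$ is invariant under $(\ell,s)\to(-\ell,-s)$. It is positive exactly on the cone $0<s<(1-\lambda)\ell$ and on the opposite cone. On the first cone,
\[
\log\gamma=\log\big((1-\lambda)\ell-s\big)+\log\sinh(s/2)-\log\cosh(\ell/2)
\]
has a negative definite Hessian. Both partial derivatives vanish at $(\ell_*,s_*)$ by the choice of $\lambda$. Hence $g$ is the maximum of $\gamma$, it is nondegenerate, and the sets $\{\gamma\ge g-d_0\}$ shrink to the two points $\pm(\ell_*,s_*)$ as $d_0\to0$. Since $d=(g-\gamma)+(1-\theta)\gamma$, part (a) follows.

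For (b) we may take $s\ge0$, so that $0\le j\le e^{(s-|\ell|)/2}$. If $s\le1+(1-\lambda/2)|\ell|$, then $j\le e^{1/2-\lambda|\ell|/4}$ and the left side is bounded. Otherwise $s-(1-\lambda)\ell\ge\lambda s/2$, so $d\ge\lambda js/2$, while $1+|\ell|+\log^+j\le4s$.
\end{proof}

\subsection{Balance Equation}

Let $\rho$ be the distribution of the state conditioned on the record. Between measurements it follows the master equation
\begin{equation}
\dot\rho_x=-\sum_yJ_{xy},\qquad J_{xy}=\rho_xk_{xy}-\rho_yk_{yx}.
\end{equation}
To each edge we attach a weight, a log-ratio and an affinity:
\begin{equation}
m_{xy}=\rho_xK_{xy}+\rho_yK_{yx},\qquad
\ell_{xy}=\log\frac{\rho_xK_{xy}}{\rho_yK_{yx}}=\log\frac{\rho_x/\pi_x}{\rho_y/\pi_y},\qquad
s_{xy}=\log\frac{\rho_x}{\rho_y}-q_{xy}.
\end{equation}
Equation~(\ref{eq:zjd}) then defines $z_{xy}$, $j_{xy}$ and $d_{xy}$. Sums without an index run over unordered edges. Since $m_{xy}=2\kappa_{xy}\sqrt{\rho_x\rho_y}\cosh(\ell_{xy}/2)$, we have
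\begin{equation}
\sum m=1,\qquad J=mj,\qquad \rho_x\ge\rho_xK_{xy}=\frac{1+z_{xy}}2\,m_{xy}\ge\frac{m_{xy}}{1+e^{|\ell_{xy}|}} .
\label{eq:m}
\end{equation}

\textbf{Remark:} Zeros of $\rho$ cause no difficulty. At almost every time, $\rho_x=0$ implies $\dot\rho_x=0$, so every edge at $x$ is closed or has $m=0$. We discard edges with $m=0$. On a closed edge, $j=0$, $d=g$ and $z\in[-1,1]$. Also $\dot\rho_x/\rho_x$ is bounded below, so the entropy $H=-\sum_x\rho_x\log\rho_x$ is absolutely continuous between measurements.

\medskip
Let $V=\sum_x\rho_x\log\pi_x$. The entropy and the heat current $\dot Q=\sum Jq$ satisfy
\begin{equation}
\dot H=\sum J\ell-\dot V,\qquad \dot Q=\dot H-\sum Js\le\dot H .
\label{eq:second}
\end{equation}
Therefore
\begin{equation}
\dot Q-\lambda\dot H=g-\delta-(1-\lambda)\dot V,\qquad\text{where}\quad\delta=\sum m\,d\ \ge0 .
\end{equation}
A measurement leaves $\E V$ unchanged and lowers $\E H$ by the information it provides. Both $H$ and $V$ are bounded on a given network, so as $t\to\infty$,
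\begin{equation}
W(t)-\lambda I(t)=gt-\E\int_0^t\delta\,dt'+O(1).
\end{equation}
We write $\overline f=\limsup_{t\to\infty}t^{-1}\E\int_0^tf\,dt'$. If the efficiency is at least $\eta$, then $\liminf(W-\lambda I)/t\ge(1-\lambda/\eta)\Phi=g(1-\Loss)$. Together with Equation~(\ref{eq:second}), this gives
\begin{equation}
\overline\delta\le g\,\Loss,\qquad \Phi\le\overline{\dot H}=\limsup_{t\to\infty}\frac{I(t)}t .
\label{eq:balance}
\end{equation}

We call an edge \emph{good} at a given time if $d\le d_0$, and \emph{bad} otherwise. On bad edges $1\le d/d_0$, so Lemma~\ref{lem:edge}(b) yields
\begin{equation}
\sum_{\rm bad}|J|\,\big(1+|\ell|+\log^+|j|\big)\le C\delta ,
\label{eq:bad}
\end{equation}
where terms with $J=0$ are omitted.

\section{Thermodynamic power and efficiency}

\subsection{Arbitrary Measurements}

\begin{theorem}\label{th:limit}
On every network, every demon of efficiency at least $\eta$ has $\Phi\le\Lambda F(\eta)$. If the network is not bipartite, the supremum of $\Phi$ over these demons is strictly smaller than $\Lambda F(\eta)$.
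\end{theorem}

\begin{proof}
The first claim follows from Equation~(\ref{eq:balance}) and $\delta\ge0$. For the second, Lemma~\ref{lem:edge}(a) on good edges and $d>d_0$ on bad edges give
\[
\delta\ge c\sum m\,(|z|-z_*)^2 .
\]
The right side is a continuous function of $\rho$ on the simplex. Suppose it vanishes. Since $z_*<1$, every neighbor of a state with $\rho_x>0$ has positive probability, so $\rho>0$ everywhere. Then $\log(\rho/\pi)$ changes by $\pm\ell_*$ along every edge, and all cycles have even length. On a non-bipartite network, $\delta$ is thus bounded below by a positive number that does not depend on the demon.
\end{proof}

\subsection{Error-Free Measurements}

To be nearly optimal, a demon must keep $|\ell|$ close to $\ell_*$ on most edges. An error-free measurement cannot restore this value: it either leaves $\ell_{xy}$ unchanged or makes it infinite. We show that $\rho$ must then change slowly between measurements. Yet its entropy must grow at a finite rate, and this requires many states.

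\begin{theorem}\label{th:errorfree}
There is $c>0$, depending only on $\eta$, such that every error-free demon of efficiency at least $\eta$, on any network with $N$ states, satisfies
\begin{equation}
\Phi\le\Lambda F(\eta)\Big(1-\frac{c}{\log^2N}\Big).
\end{equation}
\end{theorem}

\begin{proof}
We write $\langle f,f'\rangle=\sum_x\rho_xf_xf'_x$ and $\|f\|^2=\langle f,f\rangle$. For $\rho_x>0$, let $r_x$ be the relative rate of change of $\rho_x$ due to good edges. By Equation~(\ref{eq:m}),
\begin{equation}
r_x=-\frac1{\rho_x}\sum_{y:\,xy\text{ good}}J_{xy}=-\sum_{y:\,xy\text{ good}}K_{xy}\,\frac{2j_{xy}}{1+z_{xy}} .
\label{eq:r}
\end{equation}

\emph{Step 1: a bounded quantity that measurements cannot lower.} Fix a smooth even function $\chi$ on $[-1,1]$ with
\begin{equation}
\chi(z_*)=0,\qquad\chi'(z_*)=-\frac{2j_*}{1-z_*^2},\qquad\chi(\pm1)=\max\chi .
\label{eq:chi}
\end{equation}
It exists because $0<z_*<1$, and it depends only on $\eta$. Define
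\begin{equation}
U(\rho)=\sum m\,\chi(z).
\end{equation}
Then $|U|\le C$, and $U$ is homogeneous of degree one in $\rho$. An error-free measurement replaces $\rho$ by $\rho\mathbf 1_S/\rho(S)$ with probability $\rho(S)$, where $S$ runs over the cells of a partition. The mean of $U$ afterwards is thus $\sum_SU(\rho\mathbf 1_S)$. An edge inside a cell contributes $m\chi(z)$ to this sum, as before. An edge between two cells contributes $m\chi(1)\ge m\chi(z)$. Hence $\E U$ does not decrease at a measurement.

\emph{Step 2: growth of $U$ between measurements.} For $\rho_x>0$,
\[
R_x:=\frac{\partial U}{\partial\rho_x}=\sum_yK_{xy}A(z_{xy}),\qquad A(z)=\chi(z)+(1-z)\chi'(z),
\]
so $|R_x|\le C$. By Equation~(\ref{eq:r}), $R_x-r_x=\sum_yK_{xy}w_{xy}$, where
\[
w_{xy}=A(z_{xy})+\mathbf 1_{xy\text{ good}}\ \frac{2j_{xy}}{1+z_{xy}} .
\]
Conditions (\ref{eq:chi}) give $A(z_*)=-2j_*/(1+z_*)$ and $A(-z_*)=2j_*/(1-z_*)$. The function $A(z)+2j/(1+z)$ therefore vanishes at both points $\pm(z_*,j_*)$. By Lemma~\ref{lem:edge}(a), $w_{xy}^2\le Cd_{xy}$ on good edges. The same holds on bad edges, because $A$ is bounded. Jensen's inequality now gives
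\[
\|R-r\|^2\le\sum_{x,y}\rho_xK_{xy}w_{xy}^2\le C\delta .
\]
Edges with $m=0$ do not contribute to $\dot U$ at almost every time. Using Equation~(\ref{eq:bad}), we obtain
\[
\dot U=\langle r,R\rangle+\sum_{\rm bad}J_{xy}(R_y-R_x)\ \ge\ \tfrac12\|r\|^2-C\delta .
\]
Since $U$ is bounded and its mean does not decrease at measurements, integration over time yields
\begin{equation}
\overline{\|r\|^2}\le C\,\overline\delta .
\label{eq:slow}
\end{equation}

\emph{Step 3: growth of the entropy.} Let $G_x=-\log\rho_x\ge0$. Then
\[
\dot H=\langle r,G\rangle+\sum_{\rm bad}J_{xy}(G_y-G_x).
\]
Under $\rho$, the event $G>\log N+a$ has probability at most $e^{-a}$. Hence $\|G\|\le\log N+\sqrt2$, and the first term is at most $C\|r\|\log N$. On an edge with $J\ne0$, Equation~(\ref{eq:m}) gives
\[
|G_y-G_x|\le\max(G_x,G_y)\le\log\frac1{|J|}+\log|j|+|\ell|+\log2 .
\]
Put $J_b=\sum_{\rm bad}|J|$. There are fewer than $N^2$ edges, so by concavity
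\[
\sum_{\rm bad}|J|\log\frac1{|J|}\le J_b\log\frac{N^2}{J_b}\le2J_b\log N+\sqrt{J_b}.
\]
Equation~(\ref{eq:bad}) bounds $J_b$ and the remaining terms by $C\delta$. Altogether,
\begin{equation}
\dot H\le C\big(\|r\|+\sqrt\delta+\delta\big)\log N .
\label{eq:Hdot}
\end{equation}

\emph{Step 4: conclusion.} We average Equation~(\ref{eq:Hdot}) and use the Cauchy--Schwarz inequality with Equations~(\ref{eq:slow}) and (\ref{eq:balance}). Since $0\le\Loss\le1$,
\[
(1-\Loss)F(\eta)=\Phi\le C\sqrt{\Loss}\,\log N .
\]
Either $\Loss\ge1/2$ or $\Loss\ge c/\log^2N$. As $N\ge2$, both cases give the theorem.
\end{proof}

\textbf{Remark:} The factor $\log^2N$ is the largest possible order of the second moment of $-\log\rho$. The same mechanism gives the finite-reservoir correction to Landauer's principle of Reeb and Wolf \cite{RW}. Here the bath is infinite, and the correction arises through Equation~(\ref{eq:slow}), which fails for noisy measurements.

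\subsection{Comparison with the Szilard Engine}

Reading the whole state is more costly, because each reading returns the demon to a distribution for which no edge is good.

\begin{theorem}\label{th:complete}
There is $c>0$, depending only on $\eta$, such that every complete demon of efficiency at least $\eta$, on any network with $N$ states, has $\Loss\ge c/\log N$.
\end{theorem}

\begin{proof}
Let $p=1-\max_x\rho_x$, with the maximum attained at $x_0$, and let $h_2$ be the binary entropy. Every edge has an endpoint $y\ne x_0$. If the edge is good, then $m_{xy}\le C\rho_yK_{yx}$ by Equation~(\ref{eq:m}). Thus $\sum_{\rm good}m\le Cp$, and there is $p_0\in(0,1/2)$, depending only on $\eta$, such that $\delta\ge d_0/2$ whenever $p\le p_0$.

Suppose $0<p<p_0$. Let $J_+$ be the sum of the positive currents $J_{x_0y}$, so that $\dot p\le J_+$. The log-sum inequality, Equation~(\ref{eq:m}) and Lemma~\ref{lem:edge}(b) give
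\[
J_+\log\frac{J_+}p\le\sum_{y:\,J_{x_0y}>0}J_{x_0y}\log\frac{J_{x_0y}}{\rho_y}
\le\sum_{y:\,J_{x_0y}>0}mj\log\big(j(1+e^{|\ell|})\big)\le C(1+\delta).
\]
Since $J_+\log(1/J_+)\le1$ and $\delta\ge d_0/2$, it follows that $\frac{d}{dt}h_2(p)\le J_+\log(1/p)\le C\delta$. The continuous quantity $\Psi=h_2(\min(p,p_0))$ therefore increases by at most $C\int\delta\,dt$ between two readings.

A reading resets $\Psi$ to zero and provides the information $H(\rho)\le h_2(p)+p\log N\le C\Psi\log N$. Summing over the readings,
\[
I(t)\le C\Big(1+\E\int_0^t\delta\,dt'\Big)\log N .
\]
Equation~(\ref{eq:balance}) then gives $(1-\Loss)F(\eta)\le C\Loss\log N$, which proves the claim.
\end{proof}

\section{Particular cases}

We now construct demons that approach these bounds. Each uses a log-ratio $\ell$ and an energy step $\epsilon\in(0,\ell)$. Throughout this section,
\begin{equation}
j=\frac{\sinh\big((\ell-\epsilon)/2\big)}{\cosh(\ell/2)}=\frac{e^{\ell-\epsilon/2}-e^{\epsilon/2}}{1+e^\ell}>0 .
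\label{eq:j}
\end{equation}
The aim is power $j\epsilon$ at information rate $j\ell$. For $\ell=\ell_*$ and $\epsilon=\eta\ell_*$, this is power $F(\eta)$ at efficiency $\eta$.

\subsection{Bipartite Networks}

\begin{theorem}\label{th:bip}
On a bipartite network, the supremum of the power at efficiency at least $\eta$ is $\Lambda F(\eta)$. It is approached by noisy demons whose control depends on one stored bit. On every network, the supremum is at least $\frac12\Lambda F(\eta)$.
\end{theorem}

\begin{proof}
The stored bit $M$ names one side of the bipartition. The demon takes $\theta=1$ and
\[
E_x=-\log\pi_x+\epsilon\,\mathbf 1_{x\notin M}.
\]
The rates are $K_{xy}e^{-\epsilon/2}$ out of $M$ and $K_{xy}e^{\epsilon/2}$ into $M$. The occupied side is therefore a two-state Markov process with rates $e^{\mp\epsilon/2}$.

Start with the system in $M$. The probability of being outside $M$ rises toward $1/(1+e^\epsilon)$, and we wait until it equals $p=1/(1+e^\ell)$. After a further time $\tau$ it equals $p'=p+j\tau+O(\tau^2)$, by Equation~(\ref{eq:j}). Define $\omega\in(0,1)$ by $p'=\omega(1-p)+(1-\omega)p$. The demon now reads a detector that clicks with probability
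\[
\frac{\omega(1-p)}{p'}\quad\text{if }x\notin M,\qquad\qquad\frac{\omega p}{1-p'}\quad\text{if }x\in M,
\]
and it switches $M$ at a click. By Bayes' rule, the probability of being outside $M$ is again $p$ after either outcome. The step is repeated every $\tau$.

Each step provides the information $h_2(p')-h_2(p)\le\ell(p'-p)$. It absorbs the heat $\epsilon(p'-p)$, apart from changes in $\log\pi$, whose total is bounded. The efficiency is thus at least $\epsilon/\ell$, and the power tends to $j\epsilon$ as $\tau\to0$. With Theorem~\ref{th:limit}, this proves the first two claims.

On a general network, a uniformly random bipartition cuts on average half of the sum $\sum_{x,y}\kappa_{xy}\psi_x\psi_y=\Lambda$. Some connected bipartite subnetwork therefore has largest eigenvalue at least $\Lambda/2$. The demon starts there and closes all other edges.
\end{proof}

Like the original CMD, this demon waits for a signal that the system has moved. Its detector, however, is tuned so that a fraction $p$ of the clicks are false. This is the usual optimal test channel for a binary source in rate-distortion theory \cite{CT}; see \cite{SKC} for its sequential version.

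\subsection{Networks without Short Cycles}

Let $\Loss_N(\eta)$ be the infimum of the loss over all networks with at most $N$ states and all error-free demons of efficiency at least $\eta$. Let $\Loss^{\rm com}_N(\eta)$ be the same infimum over complete demons.

In Equation~(\ref{eq:lstar}), the second term decreases with $\eta$. Hence $e^{\ell_*}$ decreases continuously from $\infty$ to $62.2\ldots$ as $\eta$ goes from $0$ to $1$, the last value being given by $\ell\tanh(\ell/2)=4$. For each integer $b\ge63$, there is thus exactly one efficiency $\eta_b$ with $e^{\ell_*}=b$.

\begin{theorem}\label{th:tree}
Let $\eta=\eta_b$ for an integer $b\ge63$. There are $c,C>0$, depending only on $b$, such that for all large $N$,
\begin{equation}
\frac c{\log^2N}\le\Loss_N(\eta)\le\frac C{\log^2N},\qquad\qquad
\frac c{\log N}\le\Loss^{\rm com}_N(\eta)\le\frac{C\log\log N}{\log N}.
\end{equation}
\end{theorem}

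\begin{proof}
The lower bounds are Theorems~\ref{th:errorfree} and \ref{th:complete}. For the upper bounds, take $\ell=\log b$. The estimates below are uniform for $\epsilon$ in a small neighborhood of $\eta\ell$.

\emph{Step 1: the network.} Erd\H os and Sachs proved that there is a $(b+1)$-regular graph of girth at least $2n+1$ with at most $4\sum_{i=1}^{2n-1}b^i\le4b^{2n}$ vertices \cite{ES}. We take $n=\lfloor\log(N/4)/(2\log b)\rfloor$, keep one connected component, and set $\kappa=1/(b+1)$ on its edges. Then $\Lambda=1$.

\emph{Step 2: the demon.} The demon stores an oriented edge, whose head we call the root. The non-backtracking continuations of this edge of length at most $n$ form a $b$-ary tree with distinct vertices. The demon sets $\theta=1$ on the edges of this tree and closes all others. The system starts at the root, and $h\in\{0,\dots,n\}$ denotes its depth.

The energy rises by $\epsilon-a_h$ from depth $h$ to depth $h+1$, where
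\[
a_h=\frac D{D+h}-\frac D{D+n-h}\in[-1,1]
\]
is a weak confining force and $D\ge4$ will be chosen independently of $n$. Let $u=be^{-\epsilon/2}/(b+1)$ and $w=e^{\epsilon/2}/(b+1)$, so that $u-w=j$. The depth increases and decreases at the rates
\[
u_h=u\,e^{a_h/2}\ \ (h<n),\qquad w_h=w\,e^{-a_{h-1}/2}\ \ (h>0),\qquad u_n=w_0=0 .
\]
We write $v_h=u_h-w_h$.

At intervals $\tau=1/j$, the demon asks which of the $b$ branches at the root contains the system. It then advances the root by one edge into that branch, which lowers $h$ by one. If the system is at the root, the demon records this exceptional outcome and does not move. This measurement is error-free.

\emph{Step 3: the depth stays away from the ends.} Define
\[
B(\xi)=\frac1{D+\xi}+\frac1{D+n-\xi},\qquad B_h=B(h).
\]
Direct computation gives
\begin{equation}
B'(h)=-\frac{a_hB_h}D,\qquad\frac{a_h^2}{D^2}=B_h^2-\frac{4B_h}{n+2D},\qquad|a_h-a_{h-1}|\le2DB_h^2 ,
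\label{eq:B}
\end{equation}
and $|B''|\le16B_h^3$ on $[h-2,h+1]$. For $0<h<n$ we have
\begin{equation}
v_h-j=u\big(e^{a_h/2}-1\big)+w\big(1-e^{-a_h/2}\big)+O(DB_h^2).
\label{eq:v}
\end{equation}
At $h=0$ and $h=n$, the missing jump adds a bounded term with the sign of $a_h$. For all $h$, therefore, $a_h(v_h-j)\ge c\,a_h^2-CDB_h^2$, with $c$ and $C$ independent of $D$ and $n$.

Let $\xi=h-jt'$, where $t'\in[0,\tau]$ is the time since the last measurement. An ordinary outcome leaves $\xi$ unchanged. The exceptional outcome moves it from $-1$ to $0$, which lowers $B(\xi)$. Between measurements, Taylor's formula and Equation~(\ref{eq:B}) bound the expected rate of change of $B(\xi)$ by
\[
(v_h-j)B'(h)+CB_h^3\ \le\ -cD\Big(B_h^3-\frac{4B_h^2}n\Big)+C'B_h^3 ,
\]
where $C'$ is also independent of $D$ and $n$. We fix $D$ so that $cD\ge2C'$.

The depth is a finite Markov process with periodic rules, so its long-time averages exist as limits. Since $B(\xi)$ is bounded, the last inequality gives $\overline{B_h^3}\le8\,\overline{B_h^2}/n$. H\"older's inequality gives $\overline{B_h^2}\le\big(\overline{B_h^3}\big)^{2/3}$. Hence
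\begin{equation}
\overline{B_h^3}\le(8/n)^3,\qquad\overline{B_h^2}\le(8/n)^2 .
\label{eq:Bavg}
\end{equation}

\emph{Step 4: information and work.} Since $B_0\ge1/D$, the system spends a fraction $O(n^{-3})$ of the time at the root. After an exceptional outcome, it stays there for a whole period with probability $e^{-u_0\tau}\ge c$. Exceptional outcomes thus have mean frequency $\nu=O(n^{-3})$. By concavity of $h_2$, the information rate is at most
\begin{equation}
j\big(\log b+h_2(\nu)\big)=j\ell+O(n^{-2}).
\label{eq:treeI}
\end{equation}

The depth is bounded, so its mean drift equals the speed of the root: $\overline{v_h}=j(1-\nu)$. By Equations~(\ref{eq:B}) and (\ref{eq:v}), $v_h-j=\frac12(u+w)a_h+O(B_h^2)$. This also holds at the two ends, where $B_h\ge1/D$. Averaging and using Equation~(\ref{eq:Bavg}), we find $\overline{a_h}=O(n^{-2})$. The heat current at depth $h$ is
\[
u_h(\epsilon-a_h)-w_h(\epsilon-a_{h-1})=\epsilon v_h-ja_h+O(B_h^2),
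\]
and therefore
\begin{equation}
\Phi=j\epsilon+O(n^{-2}).
\label{eq:treeW}
\end{equation}
We choose $\epsilon=\eta\ell+C/n^2$ with $C$ large. By Equations~(\ref{eq:treeI}) and (\ref{eq:treeW}), the efficiency is at least $\eta$ and $\Phi=F(\eta)-O(n^{-2})$. This proves the upper bound on $\Loss_N$.

\emph{Step 5: complete measurements.} On the same network, take $a_h=0$. At intervals $\tau=n/(2u)$, read the state and make it the root. The number of outward jumps in a period is dominated by a Poisson variable of mean $n/2$, so depth $n$ is reached with probability at most $e^{-cn}$. At all other depths the drift is at least $j$. The mean final depth $\mu$ thus satisfies $\mu\ge(j-ue^{-cn})\tau$.

One period yields the work $\epsilon\mu$. Its outcome consists of the depth and of one of $b^h$ paths, so its entropy is at most $\log(n+1)+\ell\mu$. The choice $\epsilon=\eta\ell+C(\log n)/n$ gives efficiency at least $\eta$ and loss $O((\log n)/n)$.
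\end{proof}

\textbf{Remark:} Trees are suitable because probability can spread through them while the ratio across each edge stays near $b^{\pm1}$. Ratios taking only two values also make trees the equality cases of the entropy inequalities for random walks of Gou\"ezel, Math\'eus and Maucourant \cite{GMM}.

\subsection{Hypercubes}

For the remaining efficiencies we do not obtain the exact order of the loss. A standard coding argument shows that it still vanishes.

\begin{theorem}\label{th:cube}
For every $\eta\in(0,1)$, $\Loss_N(\eta)\to0$ as $N\to\infty$.
\end{theorem}

\begin{proof}
We use the strong functional representation lemma of Li and El Gamal \cite{LEG}. For finite random variables $X,Y$, it realizes $Y$ as a function of $X$ and of a finite-valued seed $Z$ independent of $X$, such that, in bits,
\[
H(Y\mid Z)\le I(X;Y)+\log_2\big(I(X;Y)+1\big)+4 .
\]

Fix $\alpha>0$. On two states with $\kappa=1$, take the demon of Theorem~\ref{th:bip} with $\ell=\ell_*$, with $\epsilon$ slightly larger than $\eta\ell_*$, and with $\tau$ small. Over a long enough time $t_0$, its work $W_1$ and information $I_1$ satisfy
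\[
W_1\ge(1-\alpha)F(\eta)\,t_0,\qquad W_1>\eta\,(I_1+\log2).
\]
Run $n$ independent copies. They form a hypercube with $2^n$ states and $\Lambda=n$.

For each measurement time and each earlier record, apply the lemma to the joint state and the joint outcome, with independent seeds. The law of the states and outcomes is unchanged. For fixed values of all the seeds, the demon is error-free. Each measurement provides at most $n$ bits, so on average over the seeds the work is $nW_1$ and the entropy of the record is at most $nI_1+O(\log n)$.

End the run by reading the state, at a cost of at most $n\log2$, and start again from that state. By symmetry, all starting states are equivalent. Let successive runs use a fixed sequence of seed values whose limiting frequencies equal their probabilities. The resulting demon is error-free and has power $nW_1/t_0\ge(1-\alpha)\Lambda F(\eta)$. Its efficiency is at least $\eta$ when $n$ is large.
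\end{proof}

\subsection{Cases $N=2$ and $N=3$}

For $N=2$, the network is bipartite with $\Lambda=\kappa_{01}$. By Theorems~\ref{th:limit} and \ref{th:bip}, no network with the same $\Lambda$ does better when noisy measurements are allowed. This is a finite-power counterpart of the conclusion of \cite{Raux} that the two-state limit is the most efficient. For error-free measurements the comparison is reversed: two states lose a fixed fraction by Theorem~\ref{th:errorfree}, and large networks lose less by Theorem~\ref{th:cube}.

To compare the two topologies with $N=3$, we first note that, with no requirement on the efficiency, every network has
\begin{equation}
\sup\Phi=2\Lambda/e .
\label{eq:max}
\end{equation}
Indeed, Equation~(\ref{eq:second}) gives $\dot Q+\dot V=\sum mj(\ell-s)$. Orienting an edge so that $s\ge0$, we have $j(\ell-s)\le\max_{a\ge0}ae^{-a/2}=2/e$. Conversely, let the demon read the state $x$ at intervals $\tau$ and set $\theta=1$ and $E_y=2\cdot\mathbf 1_{y\ne x}-\log\pi_y$. The system leaves $x$ at rate $\Lambda/e$, so the power tends to $2\Lambda/e$ as $\tau\to0$. A Perron eigenvalue appears in the same way in linearly solvable control problems \cite{Todorov}.

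Now take three states with a common prefactor $\kappa$. The linear network is bipartite with $\Lambda=\sqrt2\,\kappa$, so its optimal power is exactly $\sqrt2\,\kappa F(\eta)$. The triangular network has $\Lambda=2\kappa$. By Equation~(\ref{eq:max}), its maximum power is larger by exactly the factor $\sqrt2$. At each $\eta\in(0,1)$ it does at least as well as the chain, since it can close one edge, but its odd cycle keeps the gain strictly below $\sqrt2$. This gives a graph-theoretic account, for optimal demons, of the ordering observed in \cite{Raux}.

\section{Concluding Remarks}

For rates of the form (\ref{eq:rates}) on a fixed network, the largest eigenvalue determines the optimal power at every efficiency within a factor of two, and exactly when the network is bipartite. The number of states limits how closely an error-free demon can approach the value $\Lambda F(\eta)$. At the efficiencies $\eta_b$, its least loss is of order $1/\log^2N$. It is reached by frequent partial measurements, and no demon that always reads the whole state can match this order. The networks used are very large, so this is an asymptotic statement. As usual, measurements were taken to be instantaneous and were charged only for their information.

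Three questions remain open. The first is whether $\Loss_N(\eta)$ is also of order $1/\log^2N$ when $e^{\ell_*}$ is not an integer; there we have proved only the lower bound and convergence to zero. The second is whether the factor $\log\log N$ is needed for complete demons. The third is the exact optimal power at a given efficiency on a non-bipartite network.

\begin{thebibliography}{99}
\bibitem{Leff} H. S. Leff and A. F. Rex (eds.), \emph{Maxwell's Demon 2}, Institute of Physics (2003).
\bibitem{HV} J. M. Horowitz and S. Vaikuntanathan, Nonequilibrium detailed fluctuation theorem for repeated discrete feedback, Phys. Rev. E 82, 061120 (2010).
\bibitem{SU} T. Sagawa and M. Ueda, Nonequilibrium thermodynamics of feedback control, Phys. Rev. E 85, 021104 (2012).
\bibitem{RR} M. Ribezzi-Crivellari and F. Ritort, Large work extraction and the Landauer limit in a continuous Maxwell demon, Nat. Phys. 15, 660 (2019).
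\bibitem{GR} J. P. Garrahan and F. Ritort, Generalized continuous Maxwell demons, arXiv:2104.12472.
\bibitem{Raux} P. Raux and F. Ritort, N-states continuous Maxwell demon, arXiv:2305.05029.
\bibitem{BBS} M. Bauer, A. C. Barato and U. Seifert, Optimized finite-time information machine, arXiv:1406.1030.
\bibitem{SBG} V. S{\o}rdal, J. Bergli and Y. M. Galperin, The influence of measurement error on Maxwell's demon, arXiv:1701.03648.
\bibitem{Sandberg} H. Sandberg, J.-C. Delvenne, N. J. Newton and S. K. Mitter, Maximum work extraction and implementation costs for non-equilibrium Maxwell's demons, arXiv:1402.1010.
\bibitem{Taghvaei} A. Taghvaei, O. Movilla Miangolarra, R. Fu, Y. Chen and T. T. Georgiou, On the relation between information and power in stochastic thermodynamic engines, arXiv:2103.03986.
\bibitem{Panizon} E. Panizon, Optimal control of a mesoscopic information engine, arXiv:2603.29804.
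\bibitem{KFS} T. Kamijima, K. Funo and T. Sagawa, Finite-time thermodynamic bounds and trade-off relations for information processing, Phys. Rev. Res. 7, 013329 (2025).
\bibitem{NS} R. Nagase and T. Sagawa, Thermodynamic optimization of finite-time feedback protocols for Markov jump systems, Phys. Rev. E 112, 024118 (2025).
\bibitem{Liu} Y. Liu, R. Honma, R. Bao and T. Van Vu, Thermodynamics of speed and efficiency with quantum feedback, arXiv:2611.08564.
\bibitem{Leighton} M. P. Leighton, J. M. Betancourt, T. Emonet, B. B. Machta and M. C. Abbott, Passive entropy rate bounds the information required for feedback control, arXiv:2607.16639.
\bibitem{RS} B. Remlein and U. Seifert, Optimality of nonconservative driving for finite-time processes with discrete states, Phys. Rev. E 103, L050105 (2021).
\bibitem{Burda} Z. Burda, J. Duda, J. M. Luck and B. Waclaw, Localization of the maximal entropy random walk, Phys. Rev. Lett. 102, 160602 (2009).
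\bibitem{RW} D. Reeb and M. M. Wolf, An improved Landauer principle with finite-size corrections, New J. Phys. 16, 103011 (2014).
\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley (2006).
\bibitem{SKC} P. A. Stavrou, C. K. Kourtellaris and C. D. Charalambous, Information nonanticipative rate distortion function and its applications, arXiv:1405.1593.
\bibitem{ES} P. Erd\H os and H. Sachs, Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl, Wiss. Z. Univ. Halle, Math.-Nat. 12, 251 (1963).
\bibitem{GMM} S. Gou\"ezel, F. Math\'eus and F. Maucourant, Sharp lower bounds for the asymptotic entropy of symmetric random walks, arXiv:1209.3378.
\bibitem{LEG} C. T. Li and A. El Gamal, Strong functional representation lemma and applications to coding theorems, IEEE Trans. Inf. Theory 64, 6967 (2018).
\bibitem{Todorov} E. Todorov, Efficient computation of optimal actions, Proc. Natl. Acad. Sci. USA 106, 11478 (2009).
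\end{thebibliography}

\end{document}
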